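\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{a4wide}

\newcommand{\Real}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\gen}{\langle\Gamma\rangle}
\newcommand{\Feas}{\mathrm{Feas}}

\newtheorem{thrm}{Theorem}[section]
\newtheorem{lmm}[thrm]{Lemma}
\newtheorem{prpstn}[thrm]{Proposition}
\newtheorem{crllr}[thrm]{Corollary}
\theoremstyle{definition}
\newtheorem{dfntn}[thrm]{Definition}
\newtheorem{rmrk}[thrm]{Remark}

\begin{document}

\title{A complexity dichotomy for optimization problems\\ with monotone constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the maximization of an increasing function of $n$ variables under
constraints $a\le x\le g(x)$, with $g$ monotone. The selective update algorithm
of Consolini, Laurini and Locatelli reaches tolerance $\epsilon$ in at most
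$n/\epsilon$ updates. For every family of continuous monotone building blocks,
combined with constants, minima, maxima and averages, we prove that either
$O(n^2\log(1/\epsilon))$ evaluations of $g$ give the same guarantee, or
$\Omega(n/\epsilon)$ are necessary. For piecewise linear building blocks of one
variable, a linear program decides which case holds, and the exact problem is
accordingly in P or NP-complete. In particular, max--min affine constraints with
nonnegative data can be solved exactly in polynomial time, with no contraction
hypothesis, while one negative offset makes feasibility NP-complete. This also
settles the complexity of max-closed semilinear constraints, left open by
Bodirsky and Mamino.
\end{abstract}

\noindent\textbf{\textit{Index terms---}} Monotone constraints, Greatest fixed
point, Nonexpansive maps, Complexity dichotomy

\section{Introduction}

The subject of this paper is the class of problems
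\begin{equation}\label{eq:prob}
\begin{aligned}
&\max_{x\in[0,1]^n} f(x)\\
\textrm{subject to }\ & a\le x\le g(x),
\end{aligned}
\end{equation}
where $f$ is strictly increasing in each variable and $g:[0,1]^n\to[0,1]^n$ is
continuous and monotone. By the Knaster--Tarski theorem, the set
$\{x: x\le g(x)\}$ has a greatest element $x^+$, and $g(x^+)=x^+$.
Problem~\eqref{eq:prob} is feasible exactly when $a\le x^+$, and then $x^+$ is
its only optimal solution.

Consolini, Laurini and Locatelli~\cite{CLL} studied this class. They work in
$\Real^n$ with an upper bound $U$; clipping $g$ to a box that contains $[a,U]$
in its interior and rescaling gives form~\eqref{eq:prob}. Their \emph{selective
update algorithm} repeatedly picks an index with $x_i-g_i(x)>\epsilon$ and sets
$x_i:=g_i(x)$. Their main result \cite[Proposition~2.9]{CLL} is that, whatever
the order of the updates, the algorithm stops at a vector such that
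\begin{equation}\label{eq:upper}
x\ge x^+,\qquad 0\le x-g(x)\le\epsilon\one .
\end{equation}
We call such a vector an \emph{upper $\epsilon$-solution}. Started from
$\one=(1,\dots,1)^T$, the algorithm makes at most $n/\epsilon$ updates.
Geometric convergence is obtained in \cite[Propositions~3.4 and~3.5]{CLL} under
a contraction hypothesis. We determine when the bound $n/\epsilon$ can be
improved.

The main explicit subclass that we treat is
\begin{equation}\label{eq:maxmin}
\begin{aligned}
&\max_x f(x)\\
\textrm{subject to }\ & a\le x\le U,\qquad
x_i\le\bigvee_{k\in\mathcal K_i}\ \bigwedge_{\ell\in\mathcal L_{ik}}
\big(w_{ik\ell}^Tx+b_{ik\ell}\big),\quad i=1,\dots,n,
\end{aligned}
\end{equation}
where the data are rational, $a\ge0$, $w_{ik\ell}\ge0$, and $\vee,\wedge$
denote maximum and minimum. The linear problem of~\cite{CLL} is the case
$a=0$, $|\mathcal K_i|=1$, $b_{ik\ell}\ge0$. In general, the feasible set
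of~\eqref{eq:maxmin} is not convex.

Section~\ref{sec:appl} recalls where these problems arise and what is known
about them. Section~\ref{sec:general} gives the criterion for fast solvability
of Problem~\eqref{eq:prob} and the corresponding algorithm.
Section~\ref{sec:pl} deals with the exact solution of piecewise linear problems
such as~\eqref{eq:maxmin}. Section~\ref{sec:speed} contains the lower bound and
the limits of our results. Three proofs are deferred to the appendix.

\subsection{Problems related to form~\eqref{eq:maxmin}}\label{sec:appl}

\subsubsection{Speed planning and dynamic programming}
In~\cite{CLL}, speed planning for vehicles and manipulators and discretized
Hamilton--Jacobi--Bellman equations are reduced to the case $|\mathcal K_i|=1$.
This case is a linear program, and linear programming is now known to be
strongly polynomial~\cite{OpenAI}. We claim nothing new for it. Maxima appear
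when a bound has to hold for just one of several operating modes, or when a
second player is present.

\subsubsection{Stochastic games}
If $\|w_{ik\ell}\|_1\le1$ for all indices, the right-hand side
of~\eqref{eq:maxmin} is nonexpansive in the infinity norm. This covers simple
stochastic games~\cite{Condon}. Approximate fixed points of such maps can be
found in polynomial time with the recent search procedure of
OpenAI~\cite{OpenAI,Fearnley,LXF}, and with few evaluations by the algorithm of
Chen, Li and Yannakakis~\cite{CLY}. When the weights are expected numbers of
recursive calls, their sum can exceed one and nonexpansiveness in this norm is
lost. Etessami, Wojtczak and Yannakakis~\cite{EWY} placed games of this kind,
with positive rewards, in $\mathrm{NP}\cap\mathrm{coNP}$.

\subsubsection{Program analysis and constraint satisfaction}
Extremal solutions of max--min affine systems with offsets of both signs
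describe program invariants. They are computed by strategy
iteration~\cite{GS,MS}, which has no known polynomial bound. The constraints
in~\eqref{eq:maxmin} are also semilinear and \emph{max-closed}, that is,
preserved by the componentwise maximum. Bodirsky and Mamino~\cite{BM} proved
that satisfiability of translation-invariant constraints of this type is in
$\mathrm{NP}\cap\mathrm{coNP}$, and left the general case open. To our
knowledge it has remained so. The closest hardness result is due to Etessami,
Papadimitriou, Rubinstein and Yannakakis~\cite{EPRY}: an extremal fixed point of
a monotone map of $\{1,\dots,N\}$ needs $\Omega(N)$ queries, and is NP-hard to
compute when the map is given by a Boolean circuit. Such a circuit may use
non-monotone operations, which are not available in~\eqref{eq:maxmin}.

\subsection{Statement of Contribution}
Let $g$ be built from constants, minima, maxima, convex combinations and a
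family $\Gamma$ of continuous monotone functions. A \emph{gauge} for $\Gamma$ is
a positive concave function $h$ such that all members of $\Gamma$ are
nonexpansive for the length element $dt/h(t)$. We prove the following.

\begin{itemize}
\item If $\Gamma$ has a gauge, guarantee~\eqref{eq:upper} can be met with
$O(n^2\log(1/\epsilon))$ evaluations of $g$. Otherwise $\Theta(n/\epsilon)$
evaluations are needed, so the algorithm of~\cite{CLL} is optimal up to a
constant factor (Theorem~\ref{thm:main}).
\item If $\Gamma$ is a finite set of rational piecewise linear functions of one
variable, the existence of a gauge is a linear program. With a gauge, $x^+$ is
computable exactly in polynomial time. Without one, feasibility is NP-complete
(Theorem~\ref{thm:exact}).
\item Problem~\eqref{eq:maxmin} is solvable in polynomial time if all offsets
$b_{ik\ell}$ are nonnegative, however large the weights. With one negative
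offset, feasibility is NP-complete. So is satisfiability of max-closed
semilinear constraints (Corollaries~\ref{cor:maxmin} and~\ref{cor:csp}).
\end{itemize}

The upper bounds use the fixed point algorithms of~\cite{OpenAI,CLY} as
subroutines. Our part is the gauge criterion, the reduction that selects the
greatest fixed point, and the proofs of hardness in all remaining cases.

\subsection{Notation}
Inequalities between vectors are componentwise, and \emph{monotone} means
nondecreasing in each variable. A \emph{gate} is a continuous monotone map
$\varphi:[0,1]^k\to[0,1]$; it is \emph{scalar} if $k=1$. For a family $\Gamma$
of gates, $\gen$ is the set of gates obtained by finitely many compositions from
coordinates, constants in $[0,1]$, $\vee$, $\wedge$, convex combinations and
members of $\Gamma$. Throughout, $0<\epsilon\le1/2$.

For $p,q\in(0,1)$ we set
\[
\lambda_{p,q}=\frac qp\wedge\frac{1-q}{1-p},\qquad
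\omega_{p,q}(t)=q+\lambda_{p,q}(t-p).
\]
The map $\omega_{p,q}$ sends $p$ to $q$. It is a convex combination of $t$ with
$0$ or with $1$, so it belongs to every $\gen$. Its slope satisfies
$q\wedge(1-q)\le\lambda_{p,q}\le1$.

\section{Characterization of Problem~\eqref{eq:prob}}\label{sec:general}

\begin{dfntn}
Let $h:(0,1)\to(0,\infty)$ be concave. For $s,t\in[0,1]$ and $x,y\in[0,1]^k$
set
\[
d(s,t)=\left|\int_s^t\frac{d\tau}{h(\tau)}\right|\in[0,\infty],\qquad
d(x,y)=\max_j d(x_j,y_j).
\]
We call $h$ a \emph{gauge} for $\Gamma$ if
$d(\varphi(x),\varphi(y))\le d(x,y)$ for all $\varphi\in\Gamma$ and all $x,y$.
It is \emph{efficient} if, for rational $t\in(0,1)$, the number $d(1/2,t)$ can be
computed within $2^{-q}$ in time polynomial in $q$ and the bit length of $t$.
\end{dfntn}

We extend $h$ to $[0,1]$ by continuity; it may vanish at $0$ and at $1$.

Let $N_\Gamma(n,\epsilon)$ be the least worst-case number of evaluations of $g$
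with which an algorithm finds an upper $\epsilon$-solution for every $g$ whose
components lie in $\gen$. The algorithm may depend on $\Gamma$ and sees $g$ only
through its values. It may be randomized, with success probability $2/3$.

\begin{thrm}\label{thm:main}
Let $\Gamma$ be any family of gates.

i) If $\Gamma$ has a gauge, then $N_\Gamma(n,\epsilon)=O(n^2\log(1/\epsilon))$.
If the gauge is efficient, an upper $\epsilon$-solution can also be found
deterministically in time polynomial in $n$ and $\log(1/\epsilon)$, given an
oracle that evaluates $g$ to polynomially many bits.

ii) If $\Gamma$ has no gauge, there is $c_\Gamma>0$ such that
$c_\Gamma n/\epsilon\le N_\Gamma(n,\epsilon)\le n/\epsilon+1$ for all $n\ge2$
and $\epsilon\le c_\Gamma$.
\end{thrm}

Part i) is Proposition~\ref{prop:alg}. In part ii), the upper bound is attained
by selective updates and the lower bound is Proposition~\ref{prop:lower}.

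\subsection{Gauge associated to a family of gates}

The next lemma gives a differential test for gauges. It is proved in the
appendix.

\begin{lmm}\label{lem:diff}
Let $h:(0,1)\to(0,\infty)$ be concave and let $\varphi$ be a gate that is locally
Lipschitz on $(0,1)^k$. If
\begin{equation}\label{eq:diff}
\sum_{j=1}^k\partial_j\varphi(x)\,h(x_j)\le h(\varphi(x))
\end{equation}
for almost every $x$ with $0<\varphi(x)<1$, then $h$ is a gauge for
$\{\varphi\}$.
\end{lmm}

For a convex combination, \eqref{eq:diff} is the concavity of $h$. Constants,
$\vee$ and $\wedge$ do not expand $d$, and composition preserves this property.
Hence \emph{a gauge for $\Gamma$ is a gauge for $\gen$}.

\begin{rmrk}
Here are three efficient gauges. For $h=1$ we get the gates that are
nonexpansive in the infinity norm. For $h(t)=t$, $d$ is Thompson's
metric~\cite{Thompson}, and we get all gates with
$\varphi(\theta x)\ge\theta\varphi(x)$ for $\theta\in[0,1]$, including maxima of
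concave gates. For $h(t)=-t\ln t$, every monomial $\prod_jx_j^{\alpha_j}$ with
positive real exponents satisfies~\eqref{eq:diff} with equality. Thus
Theorem~\ref{thm:main}~i) covers arbitrary compositions of products, powers,
roots, averages, minima and maxima.
\end{rmrk}

Call a scalar gate $\psi$ \emph{bistable} if $\psi(p)<p<q<\psi(q)$ for some
$p,q$. The following proposition shows that bistability is the only obstruction
to a gauge. Its construction is a nonlinear analogue of the extremal norm of
Rota and Strang~\cite{RS}.

\begin{prpstn}\label{prop:alt}
$\Gamma$ has a gauge if and only if $\gen$ contains no bistable gate.
\end{prpstn}

\begin{proof}
If $\psi(p)<p<q<\psi(q)$, then $d(p,q)$ is finite and smaller than
$d(\psi(p),\psi(q))$, whatever $h$ is. So a bistable gate excludes a gauge.

Now assume that $\gen$ contains no bistable gate. We first show that every
scalar $\psi\in\gen$ is $\delta^{-1}$-Lipschitz on $[\delta,1-\delta]$, for
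$0<\delta<1/2$. Suppose that $\psi(q)-\psi(p)>(q-p)/\delta$ for some $p<q$ in
this interval. Let $m=(p+q)/2$ and $m'=(\psi(p)+\psi(q))/2\in(0,1)$. Since
$\lambda_{m',m}\ge\delta$, the gate $\omega_{m',m}\circ\psi$ maps $p$ below $p$
and $q$ above $q$, a contradiction. Fixing all arguments but one, we deduce that
every $\varphi\in\gen$ is locally Lipschitz on the open cube.

For $q\in(0,1)$ define
\[
h(q)=\sup\{\psi'(1/2):\ \psi\in\gen\text{ scalar and differentiable at }1/2,\
\psi(1/2)=q\}.
\]
The gate $\omega_{1/2,q}$ shows that $h(q)>0$, and the Lipschitz bound shows that
$h(q)\le2$. Let $\varphi\in\gen$ be differentiable at $x\in(0,1)^k$, with
$0<\varphi(x)<1$. If $\psi_j$ is admissible in the definition of $h(x_j)$ for
each $j$, then $t\mapsto\varphi(\psi_1(t),\dots,\psi_k(t))$ is admissible in
the definition of $h(\varphi(x))$. By the chain rule,
$\sum_j\partial_j\varphi(x)\psi_j'(1/2)\le h(\varphi(x))$. As
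$\partial_j\varphi\ge0$, taking suprema gives~\eqref{eq:diff}.

Applied to convex combinations, this proves that $h$ is concave. Applied to the
members of $\Gamma$, which are differentiable almost everywhere by Rademacher's
theorem, it proves with Lemma~\ref{lem:diff} that $h$ is a gauge.
\end{proof}

\subsection{Block update algorithm for Problem~\eqref{eq:prob}}

In this subsection, $h$ is a gauge for $\{g_1,\dots,g_n\}$. We use the
following known results.

\begin{thrm}\label{thm:cited}
Let $T:[-1,1]^k\to[-1,1]^k$ be nonexpansive in the infinity norm and let
$q\ge1$ be an integer. A point $y$ with $\|T(y)-y\|_\infty\le2^{-q}$ can be found

i) with $O(kq)$ evaluations of $T$ (Chen, Li and Yannakakis~\cite{CLY});

ii) deterministically in bit time polynomial in $k$ and $q$, given an oracle that
evaluates $T$ at dyadic points to polynomially many bits (OpenAI~\cite{OpenAI},
in the form of \cite[Lemma~4]{LXF}; see also~\cite{Fearnley}).
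\end{thrm}

A change of variable turns $d$ into the infinity norm, but two difficulties
remain. Theorem~\ref{thm:cited} may return a point far below $x^+$, and the faces
of the cube may be at infinite distance. The first difficulty is handled by a
comparison principle of the usual kind for strict supersolutions.

\begin{lmm}\label{lem:comp}
Let $x,u\in[0,1]^n$ satisfy
\begin{equation}\label{eq:comp}
x\le u,\qquad\text{and}\qquad
g_i(x)<x_i,\ \ u_i<1\quad\text{whenever }x_i<u_i .
\end{equation}
If $x^+\le u$, then $x^+\le x$.
\end{lmm}

\begin{proof}
Let $z=x\vee x^+\le u$ and suppose that $z\ne x$. If $x_i<z_i$, then
$0<x_i<z_i<1$ by~\eqref{eq:comp}. Hence $0<d(x,z)<\infty$. For an index $i$
attaining $d(x,z)$,
\[
g_i(x)<x_i<z_i=x_i^+=g_i(x^+)\le g_i(z).
\]
So $d(g_i(x),g_i(z))>d(x_i,z_i)=d(x,z)$, which contradicts the gauge property.
\end{proof}

For the second difficulty, we keep each variable at $1$ until it is known to be
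bounded away from $1$, and we update all released variables together. Let
$\delta$ be the largest power of two not exceeding $\epsilon/4$, and let
$\eta=\delta^2/16$. For $V\subseteq\{1,\dots,n\}$, call $(u,V)$
\emph{admissible} if $x^+\le u$, $g(u)\le u$, $u_i=1$ for $i\notin V$, and $u_i$
is an integer multiple of $\eta$ in $[\delta,1-\delta]$ for $i\in V$. The next
lemma is proved in the appendix.

\begin{lmm}\label{lem:block}
Let $(u,V)$ be admissible, with $V\neq\varnothing$. One application of
Theorem~\ref{thm:cited}, in dimension $|V|$ and with tolerance $\eta$, yields a
vector $x=\mathrm{Update}(u,V)$ such that \eqref{eq:comp} holds, $(x,V)$ is
admissible, and $x_i-g_i(x)<2\delta$ for all $i\in V$. Each evaluation of $T$
uses one evaluation of $g$. If $h$ is efficient, polynomially many bits of $g$
suffice and all other work takes polynomial time.
\end{lmm}

\begin{algorithm}[ht]
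\caption{Block update algorithm for Problem~\eqref{eq:prob}.}
\label{alg:block}
\begin{algorithmic}[1]
\STATE INPUT: function $g$, gauge $h$, tolerance $\epsilon$.
\STATE OUTPUT: upper $\epsilon$-solution $x$.
\STATE $x:=\one$, $V:=\varnothing$
\LOOP
\STATE compute $\tilde g$ with $\|\tilde g-g(x)\|_\infty\le\delta$
\STATE $V':=\{i\notin V:\tilde g_i\le1-2\delta\}$
\IF{$V'=\varnothing$}
\RETURN $x$
\ENDIF
\STATE $u_i:=1-\delta$ for $i\in V'$, and $u_i:=x_i$ for $i\notin V'$
\STATE $V:=V\cup V'$
\STATE $x:=\mathrm{Update}(u,V)$
\ENDLOOP
\end{algorithmic}
\end{algorithm}

\begin{prpstn}\label{prop:alg}
Algorithm~\ref{alg:block} calls $\mathrm{Update}$ at most $n$ times and returns
an upper $\epsilon$-solution. In particular, Theorem~\ref{thm:main}~i) holds.
\end{prpstn}

\begin{proof}
The pair $(\one,\varnothing)$ is admissible. Suppose that $(x,V)$ is admissible
at the start of a round. For $i\in V'$ we have $g_i(x)\le1-\delta$, so
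$g(x)\le u\le x$. Therefore $x^+=g(x^+)\le g(x)\le u$ and $g(u)\le g(x)\le u$.
Thus $(u,V\cup V')$ is admissible, and by Lemma~\ref{lem:block} so is the pair
that starts the next round.

Every call enlarges $V$, so there are at most $n$ calls. On return, $x\ge x^+$
and $x\ge g(x)$ by admissibility. Moreover $x_i-g_i(x)<2\delta$ for $i\in V$, and
$x_i-g_i(x)=1-g_i(x)<3\delta$ for $i\notin V$. This is~\eqref{eq:upper}. Since
$\log(1/\eta)=O(\log(1/\epsilon))$, the two parts of Theorem~\ref{thm:cited}
give the two bounds of Theorem~\ref{thm:main}~i).
\end{proof}

\section{Characterization of piecewise linear problems}\label{sec:pl}

A \emph{rational piecewise linear gate} is a gate described by a finite list of
rational polytopes that cover the cube, each with a rational affine function. In
this section, $\Gamma$ is a finite set of such gates. A \emph{$\Gamma$-system} is
a map $g$ in which each $g_i$ is a rational constant, or is $\vee$, $\wedge$, a
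rational convex combination or a member of $\Gamma$, applied to some of the
variables. Its size includes the description of the gates. We write
$\Feas(\Gamma)$ for the problem of deciding, given a $\Gamma$-system and a
rational $a$, whether~\eqref{eq:prob} is feasible.

Nested expressions reduce to this form by giving each subexpression its own
variable. Indeed, a solution of $x\le g(x)$ extends by evaluating the
subexpressions. Conversely, in a solution of the new system every added variable
is at most the value of its subexpression, by monotonicity. So the original
components of $x^+$ do not change.

\begin{thrm}\label{thm:exact}
i) Given a $\Gamma$-system and a rational piecewise linear gauge for $\Gamma$,
the vector $x^+$ can be computed exactly in polynomial time.

ii) If all gates in $\Gamma$ are scalar, one can find such a gauge, or establish
that no gauge at all exists, in polynomial time.

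iii) If $\Gamma$ has no gauge, $\Feas(\Gamma)$ is NP-complete.

iv) If $\Gamma$ has a gauge, $\Feas(\Gamma)$ is in
$\mathrm{NP}\cap\mathrm{coNP}$.

\noindent
In particular, for scalar gates, $\Feas(\Gamma)$ is in P if $\Gamma$ has a gauge
and is NP-complete otherwise.
\end{thrm}

We prove three auxiliary results first. The first turns an upper
$\epsilon$-solution into the exact solution, and needs no gauge.

\begin{lmm}\label{lem:round}
From a $\Gamma$-system one can compute in polynomial time an integer $\Delta$
such that the components of $x^+$ are rationals with denominator at most
$\Delta$, and every upper $\epsilon$-solution satisfies
$x^+\le x\le x^++\epsilon\Delta\one$.
\end{lmm}

\begin{proof}
Choosing one affine piece of each $g_i$ defines a rational polytope
$Q\subseteq[0,1]^n$ on which $g$ is affine, and these polytopes cover the cube.
Let
\[
R_Q=\{(z,e)\in Q\times[0,1]:\ z\le g(z)+e\one\}.
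\]
Every $R_Q$ has a description of polynomial size. Cramer's rule
\cite[Chapter~10]{Schrijver} gives a bound $\Delta$, of polynomial bit length, on
the denominators of the vertices of all $R_Q$. A vertex $(z,e)$ has either
$e=0$, and then $z\le x^+$, or $e\ge1/\Delta$.

The point $(x^+,0)$ lies in some $R_Q$, so it is a convex combination of vertices
with $e=0$. All of them satisfy $z\le x^+$, hence $(x^+,0)$ is itself a vertex.
If $x$ is an upper $\epsilon$-solution, $(x,\epsilon)$ lies in some $R_Q$. When
it is written as a convex combination of vertices, those with $e>0$ have total
weight at most $\epsilon\Delta$. Hence $x\le x^++\epsilon\Delta\one$.
\end{proof}

Suppose now that the gates are scalar. Divide the domain of each
$\varphi\in\Gamma$ into nondegenerate closed intervals $J$ on which $\varphi$ is
affine, with slope $s_J$, and $\varphi(t)-t$ does not change sign. This at most
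doubles the number of pieces. Let $Y$ consist of $0$, $1/2$, $1$, the endpoints
of these intervals and their images under the corresponding gates.

\begin{prpstn}\label{prop:lp}
A family $\Gamma$ of scalar gates has a gauge if and only if there is
$h:Y\to[0,\infty)$ such that $h(1/2)=1$, the linear interpolant of $h$ is
concave, and
\begin{equation}\label{eq:lp}
s_J\,h(t)\le h(\varphi(t))\qquad
\text{for every }\varphi,\text{ every interval }J\text{ of }\varphi
\text{ and both endpoints }t\text{ of }J.
\end{equation}
In that case the interpolant is a gauge.
\end{prpstn}

\begin{proof}
Let $h$ be a gauge, scaled so that $h(1/2)=1$. If $s_J=0$, \eqref{eq:lp} is
trivial. If $s_J>0$ and $t$ is interior to $J$, then $0<\varphi(t)<1$. Dividing
$d(\varphi(t),\varphi(t'))\le d(t,t')$ by $|t-t'|$ and letting $t'\to t$ gives
$s_Jh(t)\le h(\varphi(t))$. This extends to the endpoints by continuity. So the
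restriction of $h$ to $Y$ has the required properties.

Conversely, let $h$ denote the interpolant of a solution. It is positive on
$(0,1)$. On an interval $J$ with $s_J>0$, set $E(t)=h(\varphi(t))-s_Jh(t)$.
Outside a finite set,
\[
E'(t)=s_J\big(h'(\varphi(t))-h'(t)\big).
\]
Since $h'$ is nonincreasing and $\varphi(t)-t$ does not change sign, $E$ is
nonincreasing or nondecreasing on $J$. It is nonnegative at both endpoints, hence
on all of $J$. Lemma~\ref{lem:diff} applies.
\end{proof}

The hardness proof hides a formula in a scalar map, as in~\cite{EPRY}, but uses
only monotone gates. It represents an arbitrary small function $D$ by the two
functions $t\pm D(t)$, a continuous version of the double-rail method of
Goldschlager~\cite{Gold}. Truth values are read off by iterating the tent map, a
standard device. A similar doubling of oscillations by minima and maxima occurs
in~\cite{ABGJ}.

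\begin{prpstn}\label{prop:hard}
Let $\Gamma$ have no gauge. There are rationals $r$ and $\rho>0$, and a
polynomial-time map from CNF formulas to $\Gamma$-systems, such that
$x_1^+>r-\rho$ if the formula is satisfiable and $x_1^+=r-2\rho$ otherwise. The
systems use a fixed finite set of gates, constants and weights included, and no
$g_i$ depends on $x_i$.
\end{prpstn}

\begin{proof}
\emph{Step 1: an expanding piece.} By Proposition~\ref{prop:alt}, there is
$\psi\in\gen$ with $\psi(p)<p<q<\psi(q)$. These inequalities survive small
changes of the constants and weights in $\psi$, so we may take them rational.
Then $\psi$ is rational piecewise linear. Let $r\in(p,q)$ be its least fixed
point in $[p,q]$. As $\psi(t)<t$ on $[p,r)$, there are rationals $s>1$ and
$\rho>0$ with
\[
\psi(t)=r+s(t-r)\qquad\text{on }W=[r-2\rho,r]\subset(0,1),
\]
and $r$ is rational too.

Any affine function $v+\sigma(t-r)$ with $(v,\sigma)$ close to $(r,1)$ agrees on
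$W$ with $\mu\psi(t)+(1-\mu)c$, where $\mu=\sigma/s\in(0,1)$ and
$c=(v-\mu r)/(1-\mu)\in(0,1)$. Let $\theta_1=(t-r+\rho)/\rho$, which ranges over
$[-1,1]$ as $t$ ranges over $W$. Fix a rational $\kappa>0$ so small that the four
functions $t\pm\kappa\theta_1$ and $t\pm\kappa$ are obtained in this way. They
share one copy of $\psi$, which is not used again.

\emph{Step 2: encodings.} A pair $(P,M)$ of scalar gates \emph{encodes}
$D:W\to\Real$ if $P(t)=t+D(t)$ and $M(t)=t-D(t)$ on $W$. We have encodings of
$\kappa\theta_1$ and of $\kappa$, and $(t,t)$ encodes $0$. If $(P,M)$ and
$(P',M')$ encode $D$ and $D'$, then
\[
(M,P),\qquad(P\vee P',\,M\wedge M'),\qquad(P\wedge P',\,M\vee M'),\qquad
\Big(\frac{P+P'}2,\frac{M+M'}2\Big)
\]
encode $-D$, $D\vee D'$, $D\wedge D'$ and $(D+D')/2$, respectively. Each
operation costs at most two new gates. In particular, we can form
$|D|=D\vee(-D)$ and, by repeated averaging with $0$, the constants
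$2^{-j}\kappa$.

\emph{Step 3: truth values.} Let the formula have variables $X_1,\dots,X_N$. By
adding a new variable, assume that it contains the unit clause $X_1$. Set
$\theta_{k+1}=2|\theta_k|-1$, $\kappa_k=4^{1-k}\kappa$ and
$D_k=\kappa_k\theta_k$. Since
\[
D_{k+1}=\tfrac12\big(|D_k|-\tfrac12\kappa_k\big),
\]
the functions $D_1,\dots,D_N$ are encoded with $O(N)$ gates.

Given signs $\sigma_1,\dots,\sigma_N\in\{-1,1\}$, put $\theta_N=\sigma_N/2$ and,
going backwards, $\theta_k=\sigma_k(1+\theta_{k+1})/2$. These numbers satisfy the
recursion. Each $\theta_k$ lies in $(-1,1)$, has sign $\sigma_k$, and is a
nonzero integer multiple of $2^{-N}$. So some $t\in W$ satisfies
\begin{equation}\label{eq:signs}
\sigma_kD_k(t)\ge\gamma:=2^{-N}\kappa_N\qquad\text{for all }k.
\end{equation}

\emph{Step 4: the system.} Associate $D_k$ with the literal $X_k$ and $-D_k$ with
its negation. Let $D$ be the minimum, over the clauses, of the maximum of the
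functions associated with their literals. If the formula is satisfiable,
\eqref{eq:signs} gives $t^*\in W$ with $D(t^*)\ge\gamma$, and $t^*>r-\rho$
because $\sigma_1=1$. If it is not, $D\le0$ on $W$, since at a point with $D>0$
the signs of the $D_k$ would satisfy every clause.

Let $(P,M)$ encode $(D-\gamma)/2$, and write the constraint
\[
x_1\le\big(P(x_1)\wedge r\big)\vee(r-2\rho)
\]
as a $\Gamma$-system with one variable per gate. The number of variables is
linear in the length of the formula, and $x_1^+\in W$. In the satisfiable case,
$P(t^*)\ge t^*$, so $x_1^+\ge t^*$. Otherwise $P(t)<t$ throughout $W$, which
forces $x_1^+=r-2\rho$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
i) For a rational piecewise linear $h$, $d(1/2,t)$ is a sum of rationals and of
rational multiples of logarithms of rationals. So $h$ is efficient, uniformly in
its description. Run Algorithm~\ref{alg:block} with $\epsilon=1/(4\Delta^3)$. By
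Lemma~\ref{lem:round}, $x_i^+$ is the only rational with denominator at most
$\Delta$ within $1/(4\Delta^2)$ of $x_i$. Continued fractions recover it in
polynomial time \cite[Chapter~6]{Schrijver}.

ii) The conditions of Proposition~\ref{prop:lp} form a linear program of
polynomial size in the values of $h$ on $Y$.

iii) By Lemma~\ref{lem:round}, $x^+$ is a short certificate of feasibility, for
any $\Gamma$. Hardness follows from Proposition~\ref{prop:hard} with
$a=(r-\rho,0,\dots,0)^T$.

iv) It remains to certify infeasibility. Suppose that $x_i^+<a_i$. By
Lemma~\ref{lem:round}, there is an $\epsilon$ of polynomial bit length for which
Algorithm~\ref{alg:block} returns a vector with $x_i<a_i$. Its run is a list
$x^0=\one,u^1,x^1,\dots,u^m,x^m$, with $m\le n$, whose entries are multiples of
$\eta$. A verifier checks that $u^j\ge g(x^{j-1})$, that each $(x^j,u^j)$
satisfies~\eqref{eq:comp}, and that $x^m_i<a_i$. None of these tests involves
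$h$. By induction and Lemma~\ref{lem:comp}, any list that passes them has
$x^+\le u^j$ and $x^+\le x^j$ for all $j$, so it proves $x_i^+<a_i$.
\end{proof}

\begin{crllr}\label{cor:maxmin}
If all $b_{ik\ell}$ are nonnegative, Problem~\eqref{eq:maxmin} can be solved
exactly in polynomial time. If one of them may be negative, deciding feasibility
is NP-complete.
\end{crllr}

\begin{proof}
We may assume $U\ge0$ and, after scaling, $U\le\one$. Then each form $w^Tx+b$
can be replaced by $1\wedge(w^Tx+b)$. This is a constant if $w=0$. Otherwise it
equals $\varphi(w^Tx/s)$, where $s=\|w\|_1$ and $\varphi(t)=1\wedge(st+b)$. For
$b\ge0$, all these gates satisfy~\eqref{eq:diff} with $h(t)=t$, and
Theorem~\ref{thm:exact}~i) applies.

In general, feasibility is in NP: guess $k\in\mathcal K_i$ for each $i$ and solve
a linear program. For hardness, apply the construction of
Proposition~\ref{prop:hard} to the bistable gate
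$\psi(t)=1\wedge(0\vee(2t-1/2))$, with $W=[1/4,1/2]$. This gate occurs once. With
$U=\one$, it becomes the constraint $x_j\le0\vee(2x_1-1/2)$. All other offsets
are nonnegative.
\end{proof}

\begin{crllr}\label{cor:csp}
There is a finite set of max-closed semilinear relations over $\mathbb Q$ whose
constraint satisfaction problem is NP-complete.
\end{crllr}

\begin{proof}
Take $\{x:x\ge r-\rho\}$ and, for each of the finitely many gates $\varphi$ in
the last reduction, $\{(z,x)\in[0,1]^{1+k}:z\le\varphi(x)\}$. These relations are
semilinear, and they are max-closed because $\varphi$ is monotone. Since $x^+$
is rational, the reduction is valid over $\mathbb Q$. Membership in NP follows by
guessing affine pieces.
\end{proof}

\begin{rmrk}
For rational $c\in(0,1]$, let
$\Gamma_c=\{2t\wedge c,\ (2t-1)\vee(1-c)\}$. If $c\le1/2$, then
$h(t)=t\wedge(1-t)$ is a gauge, although $1$, $t$ and $1-t$ are not. Any gauge
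satisfies $h(c)\ge2h(c/2)$, so by concavity it is a positive multiple of $t$ on
$[0,c]$. Likewise, it is a positive multiple of $1-t$ on $[1-c,1]$. For $c>1/2$
these requirements conflict. Thus $\Feas(\Gamma_c)$ is in P for $c\le1/2$ and is
NP-complete for $c>1/2$.
\end{rmrk}

\section{Convergence Speed Discussion}\label{sec:speed}

\subsection{Optimality of selective updates without a gauge}
We return to arbitrary continuous gates. The following bound completes
Theorem~\ref{thm:main} and rests on no complexity assumption. Its proof is in the
appendix.

\begin{prpstn}\label{prop:lower}
If $\Gamma$ has no gauge, there is $c_\Gamma>0$ such that
$N_\Gamma(n,\epsilon)\ge c_\Gamma n/\epsilon$ for all $n\ge2$ and
$\epsilon\le c_\Gamma$. This holds even if, as in~\cite{CLL}, no $g_i$ depends on
$x_i$.
\end{prpstn}

So, without a gauge, no queue policy and no other method improves the worst-case
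number of evaluations of selective updates by more than a constant factor.

\subsection{Limits of the results}
The polynomial in Theorem~\ref{thm:cited}~ii) has a very large degree, and we do
not claim that Algorithm~\ref{alg:block} is faster than the algorithms
of~\cite{CLL} in practice. Our exact algorithm is polynomial in the bit size of
the input; we do not prove that it is strongly polynomial. Finally, for piecewise
linear gates of several variables, we do not know whether the existence of a
gauge implies the existence of an efficient one. For such families the dichotomy
in the number of evaluations is complete, but in terms of running time we only
prove ``in $\mathrm{NP}\cap\mathrm{coNP}$ or NP-complete''.

\section*{Appendix: Proofs of the Main Results}

\subsection*{Proof of Lemma~\ref{lem:diff}}
Let $H(t)=\int_{1/2}^td\tau/h(\tau)$. This is a $C^1$ diffeomorphism of $(0,1)$
onto an open interval $I$. For $0<\alpha<1/2$, let $[\,\cdot\,]_\alpha$ denote
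clipping to $[\alpha,1-\alpha]$, and define on $I^k$
\[
F(y)=H\big(\big[\varphi(H^{-1}(y_1),\dots,H^{-1}(y_k))\big]_\alpha\big).
\]
This function is locally Lipschitz. Write $x_j=H^{-1}(y_j)$. For almost every $y$
with $\alpha<\varphi(x)<1-\alpha$,
\[
\|\nabla F(y)\|_1=\frac{\sum_j\partial_j\varphi(x)h(x_j)}{h(\varphi(x))}\le1 .
\]
At every other point $F$ attains a global extremum, so its gradient vanishes if
it exists. As $I^k$ is convex, $F$ is $1$-Lipschitz in the infinity norm. That
is,
\[
d\big([\varphi(x)]_\alpha,[\varphi(x')]_\alpha\big)\le d(x,x')
\qquad\text{for }x,x'\in(0,1)^k .
\]
For $x,x'$ in the closed cube, apply this to $[x]_\beta$ and $[x']_\beta$, whose
distance is at most $d(x,x')$, and let $\beta\to0$. The left-hand side is
continuous, so the inequality persists. Letting $\alpha\to0$ gives the claim by
monotone convergence. \qed

\subsection*{Proof of Lemma~\ref{lem:block}}
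Scale $h$ so that $h(1/2)=1$. By concavity, $2\delta\le h\le2$ on
$[\delta,1-\delta]$. On this interval set
$K(t)=2\delta\int_{1/2}^td\tau/h(\tau)$. Then
\begin{equation}\label{eq:bilip}
\delta|s-t|\le|K(s)-K(t)|\le|s-t| .
\end{equation}
Let $Z$ be the set of vectors $z$ with $z_i\in[\delta,u_i]$ for $i\in V$ and
$z_i=1$ otherwise. For $z\in Z$ and $i\in V$ we have $g_i(z)\le g_i(u)\le u_i$,
so $G_i(z)=K(g_i(z)\vee\delta)$ is well defined. The gauge property gives
\begin{equation}\label{eq:G}
|G_i(z)-G_i(z')|\le\max_{j\in V}|K(z_j)-K(z_j')|\qquad\text{for }z,z'\in Z .
\end{equation}
Let $B=\prod_{i\in V}[K(\delta),K(u_i)]\subset[-1,1]^V$. For $y\in[-1,1]^V$, let
$\bar y$ be its clipping to $B$, and let $z(y)\in Z$ be given by
$K(z_i(y))=\bar y_i$. Define
\[
T_i(y)=K(u_i)\wedge\big(G_i(z(y))+6\eta\big),\qquad i\in V .
\]
By~\eqref{eq:G}, $T$ is nonexpansive, and its values lie in $B$.

If $h$ is efficient, the normalization may be replaced by scaling with any fixed
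rational that puts $h(1/2)$ in $[1/2,1]$, and the factor $2\delta$ in $K$ by
$\delta$ times a fixed rational in $[2h(1/2)\cdot\frac{11}{12},\,2h(1/2)]$. This
keeps the right inequality of~\eqref{eq:bilip} and the left one with
$\frac{11}{12}\delta$ in place of $\delta$, which is all that is used below.
Then $K$ is computable to any precision in polynomial time, and so is $K^{-1}$,
by bisection. By~\eqref{eq:bilip} and~\eqref{eq:G}, errors in $z(y)$ and in the
value of $g$ are not amplified. So $T$ can be evaluated as
Theorem~\ref{thm:cited}~ii) requires.

Let $y$ satisfy $\|T(y)-y\|_\infty\le\eta$. Since $T(y)\in B$, also
$\|T(y)-\bar y\|_\infty\le\eta$. Choose $x\in Z$, with components that are
multiples of $\eta$, such that for $i\in V$
\begin{equation}\label{eq:choice}
|K(x_i)-\bar y_i|\le2\eta,\qquad\text{and}\qquad
x_i=u_i\ \text{ if }K(u_i)-\bar y_i\le\eta .
\end{equation}
To do so, estimate $K(u_i)-\bar y_i$ within $\eta/2$. If the estimate is at most
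$3\eta/2$, take $x_i=u_i$. Otherwise take a multiple of $\eta$ in $[\delta,u_i]$
within $2\eta$ of $z_i(y)$. By~\eqref{eq:G}, $|G_i(x)-G_i(z(y))|\le2\eta$.

Suppose that $x_i<u_i$. Then $i\in V$, so $u_i<1$. By~\eqref{eq:choice},
$K(u_i)>\bar y_i+\eta\ge T_i(y)$, hence $T_i(y)=G_i(z(y))+6\eta$. Therefore
\[
K(x_i)\ge T_i(y)-3\eta=G_i(z(y))+3\eta\ge G_i(x)+\eta ,
\]
and $x_i>g_i(x)$. This proves~\eqref{eq:comp}, so $x^+\le x$ by
Lemma~\ref{lem:comp}. If instead $x_i=u_i$, then $g_i(x)\le g_i(u)\le x_i$. Thus
$(x,V)$ is admissible.

Finally, every $i\in V$ satisfies $K(x_i)\le T_i(y)+3\eta\le G_i(x)+11\eta$.
Hence $x_i-(g_i(x)\vee\delta)\le12\eta/\delta<\delta$, and
$x_i-g_i(x)<2\delta$. \qed

\subsection*{Proof of Proposition~\ref{prop:lower}}
\emph{Step 1: a fixed point that repels on the left.} By
Proposition~\ref{prop:alt}, there is $\psi_0\in\gen$ with
$\psi_0(p)<p<q<\psi_0(q)$. Let $v=(p+q)/2$ and $L(t)=v+s_0(t-v)$, where $s_0>1$
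is so close to $1$ that $\psi_0(p)<L(p)$ and $\psi_0(q)>L(q)$. Let $r\in(p,q)$ be
the least point of $[p,q]$ with $\psi_0(r)=L(r)$. Then $0<L(r)<1$. Set
$\psi=\omega_{L(r),r}\circ\psi_0$ and $s=s_0\lambda_{L(r),r}$. Since
$L(r)<s_0r$ and $1-L(r)<s_0(1-r)$, we have $s>1$. Moreover
\begin{equation}\label{eq:repel}
\psi(r)=r,\qquad\psi(t)\le r-s(r-t)\quad\text{for }t\in[p,r].
\end{equation}

\emph{Step 2: bumps and a switch.} Choose $\kappa>0$ and $w\in(p,r)$ such that
$s\lambda_{r,c}\lambda_{c,r}\ge1+\kappa$ for all $c\in W=[w,r]$. Let
$\psi_c=\omega_{r,c}\circ\psi\circ\omega_{c,r}$. For $w\le t\le c$ we have
$\omega_{c,r}(t)\in W$, so \eqref{eq:repel} gives $\psi_c(c)=c$ and
$\psi_c(t)\le t-\kappa(c-t)$. Put $\theta=3\epsilon/w$ and
$\beta_c=c\wedge\psi_c$. Then
\begin{equation}\label{eq:bump}
\beta_c(c)=c,\qquad\beta_c(t)\le t-\theta\le(1-\theta)t\quad
\text{for }t\in W\setminus I_c,\qquad I_c=(c-\theta/\kappa,\ c+\theta).
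\end{equation}
Fix $w<c_0<c_1<r$, and assume that $\epsilon$ is so small that $\theta<1$ and
$w+2\epsilon\le c_0$. Let $[\,\cdot\,]$ denote clipping to $W$, and let
$\Lambda(t)=[\psi([t])]$. By~\eqref{eq:repel}, $\Lambda(t)=r$ for $t\ge r$, and
$r-\Lambda(t)\ge s(r-t)\wedge(r-w)$ for $t\le r$. Hence, for a large enough fixed
$j$, the gate $S=\Lambda^j\circ\omega_{c_1,r}$ satisfies $S(t)=w$ for $t\le c_0$
and $S(t)=r$ for $t\ge c_1$.

\emph{Step 3: the instances.} Let $m=\lfloor n/2\rfloor$. If $n$ is odd, set
$g_n=0$. For $k=1,\dots,m$ write $y_k=[x_{m+k}]$, and define the \emph{base
instance} by
\[
g_k(x)=w\vee(1-\theta)y_k\vee S(y_1)\vee\dots\vee S(y_{k-1}),\qquad
g_{m+k}(x)=x_k .
\]
The \emph{instance $(k,c)$} is obtained by replacing $g_k$ with
$g_k\vee\beta_c(y_k)$. Here $c$ ranges over a set $C$ of $\Omega(1/\epsilon)$
points whose intervals $I_c$ are disjoint and contained in $(c_1,r)$. All
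components belong to $\gen$, and no $g_i$ depends on $x_i$.

In instance $(k,c)$, the vector with $x_k=x_{m+k}=c$ and all other components
zero satisfies $x\le g(x)$. So every upper $\epsilon$-solution has
$x_{m+k}\ge c>c_0$.

In the base instance, every upper $\epsilon$-solution has
$x_{m+k}\le w+2\epsilon\le c_0$ for all $k$. Indeed, suppose that this holds for
the indices below $k$ and that $x_{m+k}>w$. Then $S(y_j)=w$ for $j<k$, and
$(1-\theta)y_k\le x_{m+k}-3\epsilon$. Thus
\[
x_{m+k}\le x_k+\epsilon\le\big(w\vee(x_{m+k}-3\epsilon)\big)+2\epsilon ,
\]
which forces $x_{m+k}\le w+2\epsilon$. Consequently, no output is correct for
both the base instance and an instance $(k,c)$.

\emph{Step 4: counting.} Suppose that instance $(k,c)$ differs from the base
instance at $x$. Then $y_k\in I_c$ by~\eqref{eq:bump}. Also $y_j<c_1$ for all
$j<k$, since otherwise $g_k(x)\ge r\ge\beta_c(y_k)$. So $k$ is the first index
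with $y_k\ge c_1$, and $x$ determines the pair $(k,c)$.

Run an algorithm that makes at most $Q$ evaluations on the base instance. For
some pair $(k,c)$, it evaluates a point where instance $(k,c)$ differs with
probability at most $Q/(m|C|)$. Outside this event it behaves identically on the
two instances. Success probability $2/3$ on both therefore requires
$Q\ge m|C|/3=\Omega(n/\epsilon)$. \qed

\end{document}
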